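\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\title{\Large The sharp converse of model-assisted estimation\\ in survey sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\vspace{-12mm}
\emph{Abstract:} Model-assisted estimation turns accurate prediction of individual units into precise estimation of a population mean. We determine how far the reverse holds for fixed finite populations, without any model, linearity or stability assumption. Take a binary survey variable, a simple random or Poisson sample of size $n$, and any estimator whose bias is $o(n^{-1/2})$ and whose mean squared error is $O(1/n)$, uniformly over populations. There is then a learner, trained on $O(n^{3/2})$ units, whose prediction error on every population is at most $n$ times the mean squared error of the estimator, plus an arbitrarily small constant. The exponent $3/2$ cannot be lowered. In particular, we construct an exactly design-unbiased estimator that is asymptotically never worse than the sample mean, and has zero variance on populations that cannot be learned from the sample. For a variable with $J$ possible values and bias at most $b$, the sharp order is $n^{3/2}\min(\log J,n)^{1/2}+bn^2\log J$. It follows that, for real-valued variables, a bias of order $1/n$ cannot always be removed without a first-order loss of efficiency.

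\bigskip \noindent
\emph{Keywords:} design-unbiasedness, Rao-Blackwellisation, sample complexity, property testing

\section{Introduction}

Survey statisticians gain efficiency by predicting. An assisting model predicts each unit, the sampled errors correct the predicted total, and the resulting variance is roughly the mean squared prediction error divided by the sample size (S\"{a}rndal et al., 1992; Breidt and Opsomer, 2017). Sanguiao Sande and Zhang (2021) showed that any machine-learning (ML) algorithm can be used in this way with no design bias, by their subsampling Rao-Blackwell (SRB) method. Zhang et al. (2026) extend the approach to prediction and classification. An et al. (2026) give conditions, common to all learners, under which cross-fitted estimators match their oracle versions and attain the bound of Godambe and Joshi (1965).

These results show that learning is \emph{sufficient} for efficient design-based estimation. They leave open whether it is \emph{necessary}. As Sanguiao Sande and Zhang stress, the target is a single population-level quantity, and individual prediction is only a means to it. Now that every ML algorithm is admitted, does the model-assisted approach contain all the efficiency there is? Or can a design-unbiased estimator profit from structure that no algorithm can learn?

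We show that it can, and we find the exact order of the gap. Consider a binary variable. There is a design-unbiased estimator based on $n$ units that has zero variance on a family of populations which takes order $n^{3/2}$ units to learn (Theorems 1 and 2). On this family the SRB method does asymptotically no better than the sample mean, whichever $[0,1]$-valued learner assists it. Conversely, no estimator goes further. Whatever an exactly or approximately design-unbiased root-$n$ estimator achieves with $n$ units, a single learner trained on $O(n^{3/2})$ units achieves at the individual level, on all populations at once (Theorem 3). More generally, if the variable has $J$ possible values and the bias is at most $b$, the required training size has order
\begin{equation} \label{Phi}
\Phi(n,J,b) = n^{3/2} \min(\log J, n)^{1/2} + b\, n^2 \log J ,
\end{equation}
where $0\cdot\infty = 0$. For exactly unbiased estimators the exponent thus rises from $3/2$ for categorical variables to $2$ for real-valued ones.

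The closest earlier results concern independent and identically distributed (IID) observations. Klaassen (1987) proved that, if a locally asymptotically linear estimator exists in a given model, then its influence function can be estimated consistently. Robins and Ritov (1997) showed that uniform efficiency is impossible when the regression function is unrestricted. Mou et al. (2022) obtain lower bounds above the efficient variance when the sample is small relative to the complexity of a regression class. On the design-based side, Spiess (2025) represents unbiased treatment-effect estimators as leave-out adjustments, without a claim that the adjustments predict well, and Aronow and Lopatto (2026) bound the worst-case error of unbiased estimators for bounded outcomes. We know of no earlier converse that holds population by population for arbitrary estimators, nor of one that identifies the sample size it requires.

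The proofs draw on three existing ideas. The first is that a property can be easier to test than to learn (Goldreich et al., 1998; see also Kong and Valiant, 2018). The second is that conditioning on enough randomly chosen coordinates makes the others nearly independent in small groups (Montanari, 2008; Raghavendra and Tan, 2012). The third is that the influence of an observation can be read from the covariance between a resampled statistic and the resampling indicators (Efron, 2014).

Section \ref{without} constructs estimators that are efficient without learning. Section \ref{converse} proves the converse theorem. Section \ref{consequences} draws some consequences for the SRB method and for bias removal, and Section \ref{summary} notes the limits of the results.

\section{Efficient estimation without learning} \label{without}

\subsection{Estimators and learners}

Let $U$ be a population of size $N$, with fixed values $y=(y_i)_{i\in U} \in \mathcal{A}^N$ and mean $\bar{Y}$. The set $\mathcal{A}\subset[0,1]$ has $J$ elements, where $2\le J\le\infty$. Any features known for the whole population are regarded as part of the labels $i$, so that every use of them is covered below. The sample $s$ is selected by simple random sampling without replacement (SRS) of size $n$, or by Poisson sampling with inclusion probabilities $\pi_i$ that sum to $n$. Put
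\[
w_i = \frac{n}{N\pi_i}, \qquad \langle u,u'\rangle = \frac{1}{N}\sum_{i\in U} w_i u_i u_i', \qquad \|u\|^2 = \langle u,u\rangle .
\]
Throughout this section the design is SRS, so that $w_i\equiv 1$.

An \emph{estimator} $T$ is any real function of $(s,y_s)$. We call it \emph{$(K,b)$-valid} if, for every $y\in\mathcal{A}^N$,
\begin{equation} \label{valid}
|E_p(T) - \bar{Y}| \le b \qquad\text{and}\qquad D_y(T) := n E_p\big( (T-\bar{Y})^2 \big) \le K .
\end{equation}
The case $b=0$ is exact design-unbiasedness. A \emph{learner} of size $M$ is any rule that maps an SRS training sample $s_1$ of size $M$, with its $y$-values, to predictions $\mu = (\mu_i)_{i\in U} \in [0,1]^N$. Its prediction error is
\[
L_y(\mu) = E \|y-\mu\|^2 ,
\]
where the expectation is over $s_1$. The quantities $D_y$ and $L_y$ are on the same scale, since the difference estimator with fixed predictions $\mu$ has $D_y \le \|y-\mu\|^2$.

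The SRB method selects $s_1$ from $s$ by SRS of size $n_1<n$, and trains a learner on it. With $s_2=s\setminus s_1$ and $n_2=n-n_1$, the estimator is the average over subsamples
\begin{equation} \label{SRB}
T^* = \frac{1}{N} E_q\Big( \sum_{i\in s_1} y_i + \sum_{i\notin s_1}\mu_i + \frac{N-n_1}{n_2}\sum_{i\in s_2}(y_i-\mu_i) ~\Big|~ s \Big).
\end{equation}
The expression inside is unbiased for $N\bar{Y}$ given $s_1$. The SRS variance formula and the Rao-Blackwell inequality therefore give
\begin{equation} \label{direct}
E_p(T^*) = \bar{Y} \qquad\text{and}\qquad V_p(T^*) \le L_y(\mu)/n_2 .
\end{equation}

\paragraph{Example: Paired units} Let $\mathcal{A}=\{0,1\}$, and let $U$ consist of known pairs $\{i,i^*\}$. Let $\mathcal{Y}_0$ be the family of populations in which $y_i+y_{i^*}=1$ for all $i$, as when each pair has one winner. Then $\bar{Y}=1/2$ on $\mathcal{Y}_0$. A design-unbiased estimator may not assume this, because it must also be unbiased outside $\mathcal{Y}_0$.

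\paragraph{\em Proposition 1} For any $n_1$ and any learner, the average of $V_p(T^*)$ over $\mathcal{Y}_0$ is at least $V_p(\bar{y}_s) - 1/N$, where $\bar{y}_s$ is the sample mean.

\medskip\noindent
\emph{Proof:} Let $\bar{\mu}_c$ be the mean of $\mu_i$ over $U\setminus s_1$. We have $T^* = \bar{y}_s - E_q(W|s)$, where
\[
W = \frac{N-n_1}{N}\Big( \frac{1}{n_2}\sum_{i\in s_2}\mu_i - \bar{\mu}_c \Big)
\]
has mean zero given $s_1$. Hence $V_p(T^*) \ge V_p(\bar{y}_s) - 2E(\bar{y}_s W)$. By the SRS covariance formula,
\[
E(\bar{y}_s W | s_1) = \frac{N-n}{Nn}\cdot \frac{1}{N-n_1-1} \sum_{i\notin s_1} (\mu_i-\bar{\mu}_c)\big(y_i-\tfrac12\big).
\]
Let $y$ be uniform on $\mathcal{Y}_0$. Given the training data, a term of this sum has mean zero unless $i^*\in s_1$. There are at most $n$ such terms, each at most $1/2$, and $N-n_1-1\ge N-n$. The average of $E(\bar{y}_s W)$ is thus at most $1/(2N)$. $\square$

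\subsection{Testing in place of learning}

A sample of size $n$ contains about $n^2/(2N)$ complete pairs. When $n/N$ is small, the sample says almost nothing about a typical unobserved unit. The complete pairs may nevertheless suffice to check that the relation $y_i+y_{i^*}=1$ rarely fails. We use this in a form general enough for the next subsection.

Let $U$ be divided into $G$ groups of equal size, each a union of pairs. Let a symmetric relation of \emph{conflict} be defined between units of the same group, which can be decided from their two labels and values. For a given $y$, let $\tau$ be the probability that two independent uniform draws from $U$ conflict. Call a pair \emph{broken} if $y_i+y_{i^*}\ne1$, and let $\rho$ be the proportion of broken pairs. Assume
\begin{equation} \label{sound}
\tau \ge \frac{\rho}{20 G} \qquad\text{for every } y\in\mathcal{A}^N .
\end{equation}
Write $\sigma_y^2 = N^{-1}\sum_{i\in U}(y_i-\bar{Y})^2 \le 1/4$.

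\paragraph{\em Proposition 2} Assume \eqref{sound}, and let $m$ be an integer with $1\le m\le\min(G,n/6)$. There are estimators $T_1$ and $T_2$ such that, for every $y$,
\begin{align}
E_p(T_1) &= \bar{Y}, & V_p(T_1) &\le \frac{\sigma_y^2}{n-4m} + \frac{30GN}{m^4}, \label{T1}\\
|E_p(T_2)-\bar{Y}| &\le \frac{30G}{m^2}, & E_p\big((T_2-\bar{Y})^2\big) &\le \frac{\sigma_y^2}{n-4m} + \Big(\frac{30G}{m^2}\Big)^2 . \label{T2}
\end{align}
If the population contains no conflict, then $T_1=T_2=\bar{Y}$ for every sample.

\medskip\noindent
\emph{Proof:} We may work with $n$ IID uniform draws from $U$. To obtain them, generate $n$ such labels, and replace the distinct ones by units of $s$ taken in random order. Averaging over this randomisation at the end preserves the bias and does not increase the mean squared error.

For a symmetric kernel $\kappa(i,i')$, let $\bar{\kappa}$ be its average over the $m^2$ pairs formed from two independent batches of $m$ draws. With $\kappa_1(i) = N^{-1}\sum_{i'}\kappa(i,i')$, we have
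\begin{equation} \label{Ustat}
V(\bar{\kappa}) \le E(\kappa^2)/m^2 + 2E(\kappa_1^2)/m .
\end{equation}
First let $\kappa$ be the indicator of conflict. Then $E(\bar\kappa)=\tau$ and $\kappa_1\le1/G\le 1/m$, so that $V(\bar{\kappa})\le3\tau/m^2$. If $\rho>0$, Chebyshev's inequality and \eqref{sound} give
\[
\Pr(\bar{\kappa}=0) \le \frac{3}{\tau m^2} \le x := \frac{60G}{\rho m^2}.
\]
Use the first $4m$ draws to run this check twice, and say that the sample \emph{passes} if neither run finds a conflict. The probability of passing is at most $\min(1,x)^2\le\min(x,x^2)$.

Next let $\kappa(i,i') = \frac{N}{2}(y_i+y_{i'}-1)$ if $i'=i^*$, and $0$ otherwise. Using $2m$ further draws, put $T_0=1/2+\bar{\kappa}$. Then $E(T_0)=\bar{Y}$, $E(\kappa^2)\le N\rho/4$ and $E(\kappa_1^2)\le\rho/4$. Since $2m\le N$, we get $V(T_0)\le N\rho/(2m^2)$ from \eqref{Ustat}.

If the sample passes, let $T_1=T_0$ and $T_2=1/2$. Otherwise let both be the mean of the last $n-4m$ draws. These draws are independent of the check, so $T_1$ is unbiased given its outcome. Passing contributes at most $xN\rho/(2m^2)$ to the variance, which proves \eqref{T1}. Since $|\bar{Y}-1/2|\le\rho/2$, passing contributes at most $x\rho/2$ to the bias of $T_2$ and at most $x^2\rho^2/4$ to its mean squared error, which proves \eqref{T2}. All three contributions vanish if $\rho=0$. Finally, in a population without conflict we have $\rho=0$, every sample passes, and $T_0=1/2=\bar{Y}$. $\square$

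\paragraph{\emph{Theorem 1:}} For binary paired units, suppose $n/N\to0$ and $N/n^{3/2}\to0$. There is an exactly design-unbiased estimator $T$ such that
\[
D_y(T)\le D_y(\bar{y}_s)+o(1) \ \text{ uniformly in } y\in\{0,1\}^N, \qquad D_y(T)=0 \ \text{ for } y\in\mathcal{Y}_0 .
\]
In contrast, for every SRB estimator \eqref{SRB} the average of $D_y(T^*)$ over $\mathcal{Y}_0$ is at least $1/4-o(1)$.

\medskip\noindent
\emph{Proof:} Let the groups be the pairs, and let the two members of a broken pair conflict. Then $G=N/2$ and $\tau=\rho/(2G)$, so \eqref{sound} holds. Put $\gamma=(N/n^{3/2})^{1/4}\to0$ and $m=\lfloor\gamma n\rfloor$. We have $m=o(n)$ and $nGN/m^4=O(\gamma^4)$. By \eqref{T1}, $D_y(T_1)\le\sigma_y^2+o(1)$, while $D_y(\bar{y}_s)=\sigma_y^2+o(1)$. The populations in $\mathcal{Y}_0$ contain no conflict. The last claim is Proposition 1. $\square$

\subsection{Survey variables with many values}

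When $J$ is large, a unit can be checked against many others without being predictable from them. The construction below combines a linear code with symmetric matrices, in the manner of the key distribution scheme of Blom (1985).

\paragraph{\emph{Theorem 2:}} There are absolute constants $K_0$, $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $2\le J<\infty$, and let either $b=0$ or $K_0/n\le b\le n^{-1/2}$. There exist a set $\mathcal{A}$ of at most $J$ values, a population size $N\ge c\,\Phi(n,J,b)$, a family $\mathcal{Y}\subset\mathcal{A}^N$ and a $(K_0,b)$-valid estimator $T$, such that
\begin{itemize}
\item[(i)] $D_y(T)=0$ for every $y\in\mathcal{Y}$;
\item[(ii)] every learner of size $M\le N/100$ has $L_y(\mu)\ge1/20$ for some $y\in\mathcal{Y}$.
\end{itemize}
The estimator can be taken to satisfy \eqref{valid} on all of $[0,1]^N$.

\medskip\noindent
\emph{Proof:} Let either $k=d=1$, or $k\ge20$ and $d=2k$. There are vectors $e_1,\ldots,e_d\in\mathbb{F}_2^k$ such that
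\begin{itemize}
\item[(a)] for every $u\ne0$, we have $u^{\top}e_j=1$ for at least $d/10$ indices $j$;
\item[(b)] any at most $\max(1,d/10)$ of the $e_j$ are linearly independent.
\end{itemize}
For $k=1$ take $e_1=1$. For $k\ge20$ take the $e_j$ IID uniform. There are at most $2^{0.47d}$ index sets of size at most $d/10$. By the union bound, (a) fails with probability at most $2^{k+0.47d-d}$ and (b) with probability at most $2^{0.47d-k}$. Both equal $2^{-0.06k}<1/2$.

\emph{The populations.} Let $U=\{1,\ldots,G\}\times\{1,\ldots,d\}\times\{+,-\}$, so that $N=2Gd$. The first coordinate is the group, the second is called the index, and the two members of a pair differ only in sign. Let $\mathcal{A}\subset[0,0.1]\cup[0.9,1]$ have $2^k$ points, include $0$ and $1$, and be symmetric about $1/2$. Choose a bijection $\phi:\mathbb{F}_2^k\to\mathcal{A}$ with $\phi(u)>1/2$ exactly when $u^{\top}e_1=1$. Every $y\in\mathcal{A}^N$ is uniquely written as $y_i=\phi(u_i)$ for units of sign $+$, and $y_i=1-\phi(u_i)$ for units of sign $-$. A pair is broken exactly when $u_i\ne u_{i^*}$.

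Let units $i$ and $i'$ of the same group, with indices $j$ and $j'$, conflict if $u_i^{\top}e_{j'}\ne u_{i'}^{\top}e_j$. For a broken pair, (a) gives at least $d/10$ indices $j'$ with $u_i^{\top}e_{j'}\ne u_{i^*}^{\top}e_{j'}$. Each of the two units of the group with such an index conflicts with $i$ or with $i^*$. There are $\rho N/2$ broken pairs, hence at least $\rho Nd/10$ ordered conflicting pairs. This is \eqref{sound}.

Let $\mathcal{Y}$ consist of the populations with $u_{(g,j,\pm)}=F_ge_j$, where $F_1,\ldots,F_G$ are symmetric $k\times k$ matrices over $\mathbb{F}_2$. By symmetry they contain no conflict, so (i) holds for both $T_1$ and $T_2$. For $k=1$ this family is $\mathcal{Y}_0$.

\emph{Proof of (ii).} Let the $F_g$ be independent and uniform. Fix a unit $i$ of group $g$ and index $j$, and let $\mathcal{S}$ be the set of indices of that group seen in training. Each index is seen with probability at most $1/50$. If $d\ge40$, then with probability at least $1-2/50-2/5>1/2$ we have $1,j\notin\mathcal{S}$ and $|\mathcal{S}|\le d/20$. By (b), the vectors indexed by $\mathcal{S}\cup\{1,j\}$ are then linearly independent. If $d=1$, the same holds whenever $\mathcal{S}$ is empty.

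Extend these vectors to a basis. The entries $e^{\top}F_ge'$, over unordered pairs of basis vectors (equal ones included), are IID uniform bits. The training data depend on $F_g$ only through the entries that involve an index in $\mathcal{S}$. Hence $e_1^{\top}F_ge_j$ is independent of them, and $y_i$ is equally likely to lie in $[0,0.1]$ or in $[0.9,1]$. Any prediction then has expected squared error at least $0.16$. The average of $L_y(\mu)$ over $\mathcal{Y}$ is therefore at least $0.08$.

\emph{The parameters.} Let $m=\lfloor n/6\rfloor$. In both cases below, $k$ is replaced by $1$ if it is less than $20$. For $T_1$, take $k=\min(\lfloor\log_2J\rfloor,n)$ and $G=\lceil(n^3/d)^{1/2}\rceil$. Then $G\ge m$ and $GN\le8n^3$, so $D_y(T_1)=O(1)$ by \eqref{T1}. Moreover, $N\ge2n^{3/2}d^{1/2}$ is at least a constant times the first term of \eqref{Phi}.

For $T_2$, with $b\ge K_0/n$, take $k=\lfloor\log_2J\rfloor$ and $G=\lfloor bm^2/30\rfloor$. Then $G\ge m$ if $K_0\ge210$. By \eqref{T2}, the bias is at most $b$ and $D_y(T_2)=O(1)$. Now $N$ is at least a constant times the second term of \eqref{Phi}. Use the first construction if $b=0$, and otherwise the one with the larger $N$.

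Finally, for $y\in[0,1]^N$, round each value outside $\mathcal{A}$ independently to $0$ or $1$, preserving its expectation. Apply the estimator and average over the rounding. The mean of the rounded population is unbiased for $\bar{Y}$, with variance at most $1/(4N)$. So \eqref{valid} persists with a larger $K_0$. $\square$

\section{Learning from any valid estimator} \label{converse}

In this section we show that no estimator can outperform learning by more than those of Section \ref{without} do.

\subsection{The converse theorem}

\paragraph{\emph{Theorem 3:}} For every $K\ge1$ and $\delta>0$ there are $C$, $\beta>0$ and $n_0$, depending only on $K$ and $\delta$, with the following property. Let $n\ge n_0$, and let the design be SRS, or Poisson sampling with $1/K\le w_i\le K$. Let $T$ be any $(K,b)$-valid estimator with $b\le\beta/\sqrt{n}$. For every integer $M$ with $C\,\Phi(n,J,b)\le M\le N$, there is a learner of size $M$ such that
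\begin{equation} \label{main}
L_y(\mu) \le D_y(T)+\delta \qquad\text{for every } y\in\mathcal{A}^N .
\end{equation}
If $b\le\beta/n$, then $\Phi(n,J,b)$ may be replaced by $\Phi(n,J,0)$.

\bigskip
The training size does not depend on $N$. If $C\Phi>N$, a census already has the stated size and no prediction error. By Theorem 2, the order $\Phi$ is sharp for $K\ge K_0$ and $\delta<1/20$, both for $b\le\beta/n$ (where it is $\Phi(n,J,0)$) and for $K_0/n\le b\le\beta/\sqrt{n}$. The coefficient one of $D_y(T)$ is sharp as well. The sample mean has $D_y\le1/4$ on $\{0,1\}^N$, where no learner has worst-case error below $(1-M/N)/4$.

\paragraph{Example: Paired units, cont'd} Let $N$ be arbitrarily large compared with $n$, so that no training size depending on $n$ alone suffices to learn $\mathcal{Y}_0$. The estimator $T_0$ in the proof of Proposition 2 is unbiased and has no error on $\mathcal{Y}_0$, so the bound $K$ is needed. The Hodges estimator, which replaces $\bar{y}_s$ by $1/2$ when $|\bar{y}_s-1/2|\le a/\sqrt{n}$, is $(2a^2+1,a/\sqrt{n})$-valid and has small $D_y$ on $\mathcal{Y}_0$ for large $a$. So $\beta$ cannot be arbitrary. Finally, the sample mean has no error on $\mathcal{Y}_0$ if the design selects whole pairs, so some condition on the design is needed.

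\bigskip
The proof follows the pattern of the Cram\'{e}r-Rao inequality. We perturb the population so that its mean moves. A nearly unbiased estimator must follow, and this forces it to be correlated with the sampled prediction errors. The difficulty, shown by Section \ref{without}, is that the estimator may notice the perturbation and change its behaviour. We therefore draw the new values from a predictive distribution trained on a large pilot sample. The perturbation must be rare enough to go unnoticed, and frequent enough for \eqref{valid} to control how $T$ reacts to it. Balancing the two requirements gives \eqref{Phi}.

\subsection{Reduction to Bayes prediction}

It suffices to treat Poisson sampling. Given $T$ under SRS, consider Poisson sampling with $\pi_i\equiv n'/N$, where $n'=n+n^{2/3}$. By Chernoff's bound, $p_0=\Pr(|s|<n)\le\exp(-n^{1/3}/4)$. Let $T'=0$ if $|s|<n$. Otherwise, let $T'$ be $(1-p_0)^{-1}$ times the average of $T$ over the subsets of $s$ of size $n$. Then $E(T')=E(T)$ and $E(T'^2)\le E(T^2)/(1-p_0)$. Thus $T'$ has the same bias, and $n'E\big((T'-\bar{Y})^2\big)\le D_y(T)+o(1)$ uniformly in $y$. Since $\Phi(n',J,b)\le4\Phi(n,J,b)$, the result for $T'$ implies that for $T$, after adjusting the constants.

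\paragraph{\em Proposition 3} Suppose that for every finitely supported prior $\xi$ on $\mathcal{A}^N$ there is a learner of size $M$ with $E_{\xi}L_y(\mu)\le E_{\xi}D_y(T)+\delta$. Then some learner of size $M$ satisfies \eqref{main}.

\medskip\noindent
\emph{Proof:} The learners form a product of copies of $[0,1]$, which is convex and compact. Each $L_y$ is convex and continuous on it, as it involves finitely many coordinates. Fix a finite family $\mathcal{Y}$. The vectors that dominate $(L_y(\mu))_{y\in\mathcal{Y}}$ for some $\mu$ form a closed convex set. If it excluded $(D_y(T)+\delta)_{y\in\mathcal{Y}}$, a strictly separating hyperplane would have non-negative coefficients, and these would give a prior contradicting the assumption. So any finitely many of the inequalities \eqref{main} can be met. By compactness, all of them can. $\square$

\bigskip
From now on let $y$ have a fixed finitely supported prior, and put $\bar{D}=E_{\xi}D_y(T)$. Let $\eta>0$ be small, to be chosen in terms of $K$ and $\delta$. All constants in $O(\cdot)$ below depend on $K$ only. Write $\Phi$ for the quantity in the theorem, put $\Lambda=\min(\log J,n)$, and set
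\[
\beta=\eta^2, \qquad C=\frac{8K}{\eta^{4}}, \qquad R=\Big\lceil \frac{\Phi}{\eta^{3}n} \Big\rceil, \qquad
\epsilon=\max\Big( \frac{\eta}{\sqrt{n\Lambda}},\ \frac{b}{\eta} \Big).
\]
Since $\Phi/n\ge\sqrt{n\Lambda}\ge1$, we have
\begin{equation} \label{const}
\frac{b}{\epsilon}\le\eta, \qquad \sqrt{n}\,\epsilon\le2\eta, \qquad R\ge\epsilon R\ge\eta^{-2}, \qquad 4KRn\le\eta M\le\eta N .
\end{equation}
In particular, $\pi_i\le Kn/N\le\eta^3$. We also have
\begin{equation} \label{either}
n\epsilon\le\eta \qquad\text{or}\qquad n\epsilon\log J\le\eta^2R .
\end{equation}
Indeed, if $\epsilon=\eta/\sqrt{n\Lambda}$, the first inequality holds when $\Lambda=n$ and the second when $\Lambda=\log J$. Otherwise $b>\beta/n$, so that $\Phi\ge bn^2\log J$ and the second holds.

Let $s^{(1)},s^{(2)},\ldots$ be independent Poisson \emph{pilot samples}, independent of $y$, with common inclusion probability $\lambda=2Kn/N\ge2\pi_i$. Let $\mathcal{F}_r$ denote the first $r$ of them with their $y$-values. With $H$ denoting Shannon entropy, put
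\[
\mu^{(r)}=E(y|\mathcal{F}_r), \qquad v_r=E\|y-\mu^{(r)}\|^2, \qquad H_r=\frac{1}{N}\sum_{i\in U}H(y_i|\mathcal{F}_r).
\]
The sequences $v_r/K$ and $H_r/\log J$ are non-increasing and lie in $[0,1]$. Summing their decrements over $R\le r<2R$, we find an $r$ in this range with
\begin{equation} \label{flat}
E\|\mu^{(r+1)}-\mu^{(r)}\|^2 = v_r-v_{r+1}\le\frac{2K}{R} \qquad\text{and}\qquad H_r-H_{r+1}\le\frac{2\log J}{R}.
\end{equation}
The second inequality is void if $J=\infty$. Fix this $r$, and write $\mathcal{F}=\mathcal{F}_r$, $\mu=\mu^{(r)}$, $v=v_r$ and $h=y-\mu$. Let $P_i$ be the conditional distribution of $y_i$ given $\mathcal{F}$, and let $\mathcal{G}=(\mathcal{F},y)$.

Given its size, the union of the first $r$ pilot samples is an SRS. By \eqref{const} and Markov's inequality, its size exceeds $M$ with probability at most $\eta$. Outside this event it can be generated by subsampling an SRS of size $M$. Averaging the resulting predictions over the subsampling gives a learner of size $M$ with $E_{\xi}L_y\le v+K\eta$. By Proposition 3, it remains to prove
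\begin{equation} \label{goal}
v\le\bar{D}+O(\eta^{1/4}).
\end{equation}

\subsection{An undetectable perturbation}

Put $\epsilon_i=\epsilon w_i$, and let $0\le t\le1/2$. Given $\mathcal{G}$, form a population $z\in\mathcal{A}^N$ as follows. Independently for each $i$, let $z_i$ be a fresh draw from $P_i$ with probability
\[
\alpha_i=\epsilon_i(1-th_i),
\]
and let $z_i=y_i$ otherwise. Notice that $\epsilon/(2K)\le\alpha_i\le2K\epsilon=O(\eta)$. The mean $\bar{Z}$ of $z$ satisfies
\begin{equation} \label{shift}
E(\bar{Z}|\mathcal{G})=\bar{Y}-\frac{1}{N}\sum_{i\in U}\alpha_ih_i \qquad\text{and}\qquad E(\bar{Z})=E(\bar{Y})+t\epsilon v .
\end{equation}
Let $s$ be a Poisson sample with probabilities $\pi_i$, independent of $(\mathcal{G},z)$.

\paragraph{\em Proposition 4} For every $t\in[0,1/2]$, the total variation distance between the distributions of $(\mathcal{F},s,z_s)$ and $(\mathcal{F},s,y_s)$ is $O(\eta)$.

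\medskip\noindent
\emph{Proof:} Independently of each other and of $\mathcal{G}$, declare unit $i$ \emph{plain} with probability $\pi_i(1-2\epsilon_i)$, \emph{marked} with probability $4\pi_i\epsilon_i=4\epsilon n/N$, and absent otherwise. The first two probabilities sum to at most $\lambda$. We may therefore obtain the plain and marked units by subsampling $s^{(r+1)}$.

Let $Q_0$ be the joint distribution of $\mathcal{F}$, this classification, and the $y$-values of the plain and marked units. Let $Q_1$ be the same, except that the marked units carry independent draws from their $P_i$. Reveal the marked values one at a time in a fixed order, after everything else. The chain rule for Kullback-Leibler divergence gives
\[
\mathrm{KL}(Q_0\|Q_1)=\sum_{i\in U}\frac{4\epsilon n}{N}\big\{ H(y_i|\mathcal{F})-H(y_i|\mathcal{F},O_i) \big\},
\]
where $O_i$ consists of the classification of the units other than $i$, their plain values, and the marked values preceding $i$. Here we used that the class of $i$ is independent of $(\mathcal{G},O_i)$. Now $O_i$ is a function of $\mathcal{F}_{r+1}$ and independent randomisation, so $H(y_i|\mathcal{F},O_i)\ge H(y_i|\mathcal{F}_{r+1})$. By \eqref{flat}, the divergence is at most $8n\epsilon\log J/R$. The total variation distance between $Q_0$ and $Q_1$ is also at most the probability that some unit is marked, which is at most $4n\epsilon$. By \eqref{either} and Pinsker's inequality, this distance is at most $4\eta$.

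Consider two operations, each applied independently to every marked unit $i$ with its value $a$, after which the marks are forgotten.
\begin{itemize}
\item[(A)] Keep the unit with probability $1/2$. If it is kept, replace $a$ by a fresh draw from $P_i$ with probability $\{1-t(a-\mu_i)\}/2$.
\item[(B)] Keep the unit with probability $\{2+t(a-\mu_i)\}/4$, and leave $a$ unchanged.
\end{itemize}
Applied to $Q_1$, the two operations give the same distribution. Indeed, since $P_i$ has mean $\mu_i$, under (A) a marked unit is kept with final value $a$ with probability
\[
\frac12\Big\{ P_i(a)\,\frac{1+t(a-\mu_i)}{2}+\frac12P_i(a) \Big\}=P_i(a)\,\frac{2+t(a-\mu_i)}{4}.
\]
Applied to $Q_0$, they therefore give distributions within distance $8\eta$ of each other.

When (A) is applied to $Q_0$, unit $i$ is present with probability $\pi_i$, and is present with a redrawn value with probability $\pi_i\alpha_i$, given $\mathcal{G}$. The result is distributed as $(\mathcal{F},s,z_s)$. When (B) is applied to $Q_0$, the result given $\mathcal{G}$ is a Poisson sample of the true values, with probabilities $\pi_i(1+t\epsilon_ih_i)$. The $\chi^2$-divergence of this design from the original one is
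\[
\prod_{i\in U}\Big( 1+\frac{\pi_it^2\epsilon_i^2h_i^2}{1-\pi_i} \Big)-1\le\exp\big( n\epsilon^2\|h\|^2 \big)-1=O(\eta^2).
\]
So the result of (B) is within distance $O(\eta)$ of $(\mathcal{F},s,y_s)$. $\square$

\subsection{Influence by subsampling}

In this subsection $T$ is applied to the population $z$. Let $T_i(s,a)$ be the value of $T$ on the sample $s\cup\{i\}$ with $z_i$ set to $a$, minus its value on $s\setminus\{i\}$. Define the \emph{influence}
\[
\psi_i(a)=N\pi_i\,E\big( T_i(s,a)\,|\,\mathcal{G} \big),
\]
and put $\psi^y_i=\psi_i(y_i)$ and $\bar{\psi}_i=\sum_a\psi_i(a)P_i(a)$. These all depend on $t$. Let $I_i$ be the indicator of $i\in s$. The pairs $(I_i,z_i)$ are independent given $\mathcal{G}$, so that
\begin{equation} \label{proj}
E(T|\mathcal{G},I_i,z_i)=c_i+\frac{I_i\,\psi_i(z_i)}{N\pi_i},
\end{equation}
where $c_i$ and $\psi_i$ are determined by $\mathcal{G}$ and do not involve $\alpha_i$.

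\paragraph{\em Proposition 5} For some $t\in[0,1/2]$, we have $E\langle\psi^y-\bar{\psi},h\rangle\ge v-4\eta$.

\medskip\noindent
\emph{Proof:} The expectation $E(T|\mathcal{G})$ is a polynomial in the $\alpha_i$. By \eqref{proj}, its derivative in $\alpha_i$ is $(\bar{\psi}_i-\psi_i^y)/N$. Since $d\alpha_i/dt=-\epsilon w_ih_i$, we have
\[
\frac{d}{dt}E(T)=\epsilon\,E\langle\psi^y-\bar{\psi},h\rangle .
\]
By \eqref{valid} and \eqref{shift}, $E(T)$ increases by at least $\epsilon v/2-2b$ from $t=0$ to $t=1/2$. Apply the mean value theorem and $b/\epsilon\le\eta$. $\square$

\bigskip
The term $\bar{\psi}$ depends on the whole unknown population. However, it can be estimated unbiasedly from one more pilot sample, and by \eqref{flat} one more pilot sample says little about $h$.

\paragraph{\em Proposition 6} For every $t\in[0,1/2]$, we have
\begin{equation} \label{infl}
\frac{1}{N}\sum_{i\in U}w_iE\big( \psi_i(z_i)^2|\mathcal{G} \big)\le6K \qquad\text{and}\qquad |E\langle\bar{\psi},h\rangle|=O(\eta).
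\end{equation}

\noindent
\emph{Proof:} Subsample $s^{(r+1)}$ to obtain a Poisson sample $s^+$ with probabilities $2\pi_i$. Realise $s$ by the subsampling scheme $q$ that keeps each unit of $s^+$ independently with probability $1/2$. For all $i\in U$, put
\[
\widehat{\psi}_i(a)=N\pi_i\,E_q\big( T_i(s,a)\,|\,s^+,z \big).
\]
This function depends only on $s^+\setminus\{i\}$ and the $z$-values there, and its expectation given $\mathcal{G}$ is $\psi_i(a)$.

Under $q$, the variables $2I_i-1$ for $i\in s^+$ are centred and orthonormal. The coefficient of $T$ on $2I_i-1$ is $\widehat{\psi}_i(z_i)/(2N\pi_i)$. By Bessel's inequality,
\[
\sum_{i\in s^+}\frac{\widehat{\psi}_i(z_i)^2}{4N^2\pi_i^2}\le V_q(T|s^+,z).
\]
Given $\mathcal{G}$, the event $i\in s^+$ has probability $2\pi_i$ and is independent of $\widehat{\psi}_i(z_i)$. Taking expectations and multiplying by $2n$, we obtain
\begin{equation} \label{bessel}
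\frac{1}{N}\sum_{i\in U}w_iE\big( \widehat{\psi}_i(z_i)^2|\mathcal{G} \big)\le2nV(T|\mathcal{G})\le4K+4nV(\bar{Z}|\mathcal{G})\le6K ,
\end{equation}
by \eqref{valid} and $V(\bar{Z}|\mathcal{G})\le1/(4N)$. The first claim follows by Jensen's inequality.

Next put $g_i=\sum_a\widehat{\psi}_i(a)P_i(a)$, so that $E(g|\mathcal{G})=\bar{\psi}$. Given $\mathcal{G}$, the value $z_i$ is independent of the function $\widehat{\psi}_i$, and equals $a$ with probability at least $\epsilon P_i(a)/(2K)$. Hence \eqref{bessel} gives $E\|g\|^2\le12K^2/\epsilon$.

The values $z_j$ for $j\in s^+$ can be generated from $\mathcal{F}_{r+1}$ and independent randomisation, and so can $g$. Therefore $E\langle g,y-\mu^{(r+1)}\rangle=0$. By \eqref{flat} and \eqref{const},
\[
|E\langle\bar{\psi},h\rangle|=|E\langle g,h\rangle|=|E\langle g,\mu^{(r+1)}-\mu\rangle|\le\Big( \frac{24K^3}{\epsilon R} \Big)^{1/2}=O(\eta). \qquad\square
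\]

\subsection{Proof of the converse theorem}

Fix $t$ as in Proposition 5. By Proposition 6,
\begin{equation} \label{corr}
E\langle\psi^y,h\rangle\ge v-O(\eta).
\end{equation}
Let $\bar{\mu}=N^{-1}\sum_{i\in U}\mu_i$, and put
\[
A_z=\sqrt{n}\,\big(T(s,z_s)-\bar{\mu}\big), \qquad B_z=\frac{1}{\sqrt{n}}\sum_{i\in s}w_i(z_i-\mu_i), \qquad \Delta_z=\sqrt{n}\,(\bar{Z}-\bar{\mu}).
\]
Define $A_y$, $B_y$ and $\Delta_y$ in the same way from $y$. Write $|X|_p=(E|X|^p)^{1/p}$.

\emph{Moments.} A sum of independent centred variables, bounded by $a$ and of total variance $\sigma^2$, has fourth moment at most $3\sigma^4+a^2\sigma^2$. Hence the average $\widetilde{Y}$ of the Horvitz-Thompson means from the $r$ pilot samples satisfies $|\widetilde{Y}-\bar{Y}|_4=O((rn)^{-1/2})$. Since $\bar{\mu}-\widetilde{Y}=E(\bar{Y}-\widetilde{Y}|\mathcal{F})$, we get $|\Delta_y|_4=O(R^{-1/2})=O(\eta)$. By \eqref{shift}, \eqref{const} and the same fourth-moment bound,
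\[
|\Delta_z|_4\le|\Delta_y|_4+2K\sqrt{n}\,\epsilon+O\big(\sqrt{n/N}\big)=O(\eta).
\]
Moreover, $B_y-\Delta_y=n^{-1/2}\sum_{i\in U}(I_i-\pi_i)w_ih_i$ has variance at most $\|h\|^2\le K$ given $\mathcal{G}$, and the same holds for $z$ with $z-\mu$ in place of $h$. Together with \eqref{valid}, this gives
\begin{equation} \label{moments}
|A_y|_2\le\sqrt{\bar{D}}+O(\eta), \qquad |B_y|_2\le\sqrt{v}+O(\eta), \qquad |A_z|_2+|B_y|_4+|B_z|_4=O(1).
\end{equation}

\emph{The perturbed population.} Write $E_{\mathcal{G}}$ for expectation given $\mathcal{G}$. By \eqref{proj},
\[
\mathrm{Cov}(A_z,B_z|\mathcal{G})=\frac{1}{N}\sum_{i\in U}w_i\Big\{ E_{\mathcal{G}}\big( \psi_i(z_i)(z_i-\mu_i) \big)-\pi_i\,E_{\mathcal{G}}\big(\psi_i(z_i)\big)\,E_{\mathcal{G}}(z_i-\mu_i) \Big\}.
\]
The expression in braces differs from $\psi_i^yh_i$ by at most
\[
\alpha_i|\psi_i^y|+\alpha_i\sum_a|\psi_i(a)|P_i(a)+\pi_iE_{\mathcal{G}}|\psi_i(z_i)|
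\le\Big( \frac{\alpha_i}{\sqrt{1-\alpha_i}}+\sqrt{\alpha_i}+\pi_i \Big)\big\{ E_{\mathcal{G}}\psi_i(z_i)^2 \big\}^{1/2}.
\]
By the first part of \eqref{infl}, the covariance is thus $\langle\psi^y,h\rangle+O(\eta^{1/2})$. Also $E_{\mathcal{G}}B_z=E_{\mathcal{G}}\Delta_z$, so the product of the conditional means of $A_z$ and $B_z$ has expectation $O(\eta)$. With \eqref{corr}, we obtain
\[
E(A_zB_z)\ge v-O(\eta^{1/2}).
\]

\emph{The true population.} The products $A_zB_z$ and $A_yB_y$ are the same function of $(\mathcal{F},s,z_s)$ and $(\mathcal{F},s,y_s)$, respectively. By Proposition 4 they can be coupled to agree outside an event of probability $O(\eta)$. By \eqref{moments}, both satisfy $|AB|_{4/3}\le|A|_2|B|_4=O(1)$. H\"{o}lder's inequality shows that their expectations differ by $O(\eta^{1/4})$. Hence
\[
v\le E(A_yB_y)+O(\eta^{1/4})\le\sqrt{\bar{D}v}+O(\eta^{1/4})\le\frac{\bar{D}+v}{2}+O(\eta^{1/4}).
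\]
This is \eqref{goal}. Choosing $\eta$ small enough in terms of $K$ and $\delta$ proves Theorem 3. $\square$

\section{Consequences} \label{consequences}

We state three consequences under SRS, for sufficiently large $n$.

\subsection{The reach of the SRB method}

\paragraph{\em Proposition 7} Given $K$ and $\delta$, there are $C'$ and $\beta>0$ such that the following holds. For any $(K,b)$-valid $T$ with $b\le\beta/\sqrt{n}$, and any sample size $n'$ with $C'\Phi(n,J,b)\le n'\le N$, there is an SRB estimator based on $n'$ units with
\[
n'V_p(T^*)\le D_y(T)+\delta \qquad\text{for every } y .
\]
For binary variables, $K\ge K_0$ and $\delta<1/4$, this fails if $n'=o(n^{3/2})$.

\medskip\noindent
\emph{Proof:} Apply Theorem 3 with a small $\delta'$ and $M=n_1=\lfloor\delta'n'\rfloor$. By \eqref{direct}, $n'V_p(T^*)\le(D_y(T)+\delta')/(1-\delta')$, and $D_y(T)\le K$. For the last claim, the estimator of Theorem 2 with $J=2$ and $b=0$ has $D_y=0$ on $\mathcal{Y}_0$, where $N\ge2n^{3/2}$. By Proposition 1, the average of $n'V_p(T^*)$ over $\mathcal{Y}_0$ is at least $1/4-o(1)$. $\square$

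\bigskip
Thus the SRB method reproduces the efficiency per observation of every valid estimator, but it may need a sample of order $n^{3/2}$ to do so.

\subsection{How many populations one estimator can favour}

\paragraph{\em Proposition 8} Fix $K\ge 1$ and $0<\gamma<1/2$. Let $\mathcal{Y}$ be a family of binary populations, any two of which differ on at least $\gamma N$ units. If some $(K,0)$-valid estimator has $D_y\le\gamma/32$ on $\mathcal{Y}$, then $\log|\mathcal{Y}|=O(n^{3/2})$, with a constant depending only on $K$ and $\gamma$. For $K\ge K_0$ this order is attained.

\medskip\noindent
\emph{Proof:} Theorem 3, or a census, gives a learner of size $M=O(n^{3/2})$ with $L_y\le\gamma/16$ on $\mathcal{Y}$. By Markov's inequality and averaging, some fixed training set yields $\|y-\mu\|^2<\gamma/4$ for at least three quarters of the family. No two of these populations can share their training values, so $|\mathcal{Y}|\le\frac43\,2^M$. For attainment, use Theorem 2 with $J=2$. The Gilbert-Varshamov bound gives a subfamily of $\mathcal{Y}_0$ with the required separation and of size exponential in $N$. $\square$

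\subsection{Exact and approximate design-unbiasedness}

For binary variables, $\Phi$ has order $n^{3/2}$ for all $b\le n^{-1/2}$, so that a small bias does not widen the gap between estimation and learning. For real-valued variables it makes the gap unbounded.

\paragraph{\em Proposition 9} Let $\mathcal{A}=[0,1]$. For every $K\ge 1$ and all large $n$, there are a population size $N$, a family $\mathcal{Y}$ and a $(K_0,K_0/n)$-valid estimator with $D_y=0$ on $\mathcal{Y}$, whereas every $(K,0)$-valid estimator has $D_y\ge1/40$ for some $y\in\mathcal{Y}$.

\medskip\noindent
\emph{Proof:} Let $C$ be the constant of Theorem 3 for $K$ and $\delta=1/40$. Apply Theorem 2 with $b=K_0/n$, and with $J$ so large that $N/100\ge\lceil Cn^2\rceil$. Since $\Phi(n,\infty,0)=n^2$, any $(K,0)$-valid estimator yields a learner of size $\lceil Cn^2\rceil$ with $L_y\le D_y+1/40$. Now use (ii) of Theorem 2. $\square$

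\section{Summary remarks} \label{summary}

Efficient design-unbiased estimation implies that the population can be learned, but not necessarily from the sample at hand. The required training size is of order $n^{3/2}$ for categorical variables and $n^2$ for real-valued ones, and \eqref{Phi} gives the order in between and under a small bias. The gap arises because a relation among units can be checked with far fewer observations than are needed to predict the units.

The results have several limits. The learner in Theorem 3 comes from a minimax argument, so nothing is claimed about computing it, and its constants have not been optimised. The populations in Theorem 2 with large $J$ are built to show sharpness and are not meant to be realistic. Those in Theorem 1 rest only on a known identity between units, and it would be interesting to see whether checking such identities helps in practice, for instance for transactions reported by both parties. Finally, we have treated SRS and Poisson sampling. The converse fails for some cluster designs, and it remains open to describe the designs for which it holds.

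\end{document}
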